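\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\T{{\rm Tr}\,}
\def\osc{{\rm osc}\,}
\def\vep{\varepsilon}
\def\g{\gamma}
\def\vs{\vskip 0.2cm}

\begin{document}

\title{Even Walks and Edge Universality of Large Random Matrices with Independent Signs and Dependent Absolute Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real symmetric random matrices whose elements have independent uniform signs, while their absolute values may be dependent. We make three assumptions: a product form of the second moment and Lindeberg conditions, a connectivity condition, and boundedness of the spectral radius $\rho$ of the covering tree and of its Green function at $\rho$. We prove that the high moments, averaged over the signs only, have the GOE limit, and that the largest eigenvalues, centered at $\rho$, converge to the Airy point process.

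When the small elements form a regular, rapidly mixing matrix and the large ones are rare, the last two assumptions follow from a bound on the large elements whose constant is sharp. This gives a Lindeberg--Feller criterion for the Tracy--Widom law. It holds, outside a critical case, for arrays of independent symmetric elements with a regular profile of comparable variances and a Lindeberg condition at a polynomial level. We also obtain the Tracy--Widom law for all isotropic unconditional log-concave matrices.
\end{abstract}

{\it Running title:} Even Walks and Edge Universality

\section{Random matrices with independent signs}

Let $w=(w_{uv})$ be a random symmetric $n\times n$ matrix with non-negative elements. Let $\vep_{uv}=\vep_{vu}$, $u\le v$, be independent uniform signs, independent of $w$. We study the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of the matrix
$$
X_{uv}=\vep_{uv}w_{uv},\qquad u,v=1,\dots,n. \eqno(1.1)
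$$
A Wigner matrix $(a_{uv}/\sqrt n)$ with a symmetric law has this form. So does every truncation or rescaling of it that ignores the signs. We denote by $\E_\vep$ the average over the signs. The weight $w(p)$ of a walk $p=(u_0,\dots,u_k)$ of $|p|=k$ steps is the product of the $w_{u_{i-1}u_i}$. Thus $\E_\vep\T X^{2s}$ is the total weight of the even closed walks of $2s$ steps.

For Wigner matrices with symmetric sub-Gaussian $a_{uv}$ of variance one, Soshnikov \cite{Sos} proved that the points $n^{2/3}(\lambda_i-2)$ converge to the Airy point process $\alpha_1>\alpha_2>\dots$ of the GOE. The law of $\alpha_1$ is the Tracy--Widom law. Khorunzhiy \cite{K1} obtained the universal limit of the moments of order $s\asymp n^{2/3}$ for truncated matrices with $12+\delta$ finite moments. In \cite{K2} he showed that these moments diverge for a class of laws with no twelfth moment. The divergence is caused by walks that repeat there-and-back trips over a {\it core} of large elements. He asked for the exact conditions of edge universality.

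For a fixed law of i.i.d.\ elements, Lee and Yin \cite{LY} showed that the condition is $x^4\,\P\{|a_{12}|>x\}\to0$. Other results each relax a part of the Wigner model. Variance profiles and decaying correlations are treated in \cite{AEKS}, with all moments bounded. Sparse matrices with equal variances and polynomial degrees are treated in \cite{HLY,HY}, and signed random regular graphs in \cite{Sod}. The paper \cite{LZ} covers independent symmetric elements with a stochastic profile of variances of order $o(n^{-2/3})$. Dependence inside the independent columns of a sample covariance matrix is allowed in \cite{CL}.

Here we keep $w$ fixed and sum all there-and-back trips exactly. Once this is done, neither higher moments nor independence of the absolute values are needed. The place of both is taken by a condition that excludes a critical core.

\vs
A walk is {\it reduced} if $u_{i-1}\ne u_{i+1}$ for all $i$. Steps $(u,u)$ are allowed. Replacing trips $(u,v,u)$ by $(u)$ as long as possible, we get from any walk a unique reduced walk. Let $W_k(p)$ be the total weight of the $k$-step walks that reduce to $p$. We write $W_k(u)$ when $p$ is the empty walk at $u$, and set
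$$
\rho=\max_u\lim_{k\to\infty}W_{2k}(u)^{1/2k},\qquad
G_u(z)=\sum_{k\ge0}W_k(u)z^{-k-1},\quad z\ge\rho. \eqno(1.2)
$$
These are the spectral radius and the Green function of the tree that covers the weighted graph $w$. The scale $\g$ is defined by
$$
\g^{-3/2}=\lim_{\eta\downarrow0}\ \eta^{-1/2}\sum_u\big(G_u(\rho)-G_u(\rho+\eta)\big). \eqno(1.3)
$$

Below, $K\ge1$ is a constant, and w.h.p.\ means with probability tending to one. The symbol $o(1)$ stands for a bound that is non-random and uniform in the indices. We use three conditions.

\vs
{\bf I.} There is $\kappa_n\to0$ such that for every set $H$ of pairs $u\le v$,
$$
\E\prod_{e\in H}w_e^2\le(K/n)^{|H|},\qquad
\E\prod_{e\in H}\min(w_e^2,w_e^4)\le(\kappa_n/n)^{|H|}.
$$

{\bf II.} There is an integer $t=o(\ln n)$ such that w.h.p., for any two ordered pairs of vertices $f$ and $e$,
$$
\sum_{p:\ |p|\le t,\ fpe\ {\rm is\ a\ reduced\ walk}}w(p)^2\ge n^{-1-o(1)}.
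$$

{\bf III.} W.h.p., $\rho\le K$ and $\max_uG_u(\rho)\le K$.

\vs
{\bf Theorem 1.} {\it Assume I, II and III. Then w.h.p.\ the limit (1.3) exists and $\g=n^{-2/3+o(1)}$. For every $k$, the conditional law of
$$
\big((\lambda_1-\rho)/\g,\dots,(\lambda_k-\rho)/\g\big)
$$
given $w$ converges weakly, in probability, to the law of $(\alpha_1,\dots,\alpha_k)$. If the integers $s=s(w)$ satisfy $2s\g/\rho\to\vartheta\in(0,\infty)$ in probability, then}
$$
\rho^{-2s}\,\E_\vep\T X^{2s}\to{\cal L}(\vartheta)=2\,\E\sum_ie^{\vartheta\alpha_i}\quad\hbox{\it in probability.} \eqno(1.4)
$$

For independent elements, I is a uniform version of Pastur's condition for the semicircle law \cite{P}, without equality of variances. It is preserved when the $w_{uv}$ are multiplied by bounded factors that depend in any way on the whole of $w$. Condition II excludes matrices that split into blocks. Condition III is the analogue of the boundedness assumption of \cite{AEK,AEKS}.

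\vs
The next theorem makes II and III explicit. We split the elements into small and large ones, $w_{uv}^2=S_{uv}+b_{uv}^2$, where $S$ and $b$ are symmetric, non-negative and $S_{uv}b_{uv}=0$. Put $\beta_u=\sum_vb_{uv}^2$. The splitting is {\it regular} if there are a fixed $t$ and numbers $\lambda_*,m_u,\nu_u\in[1/K,K]$ such that
$$
S_{uv}=o(1),\qquad (S^t)_{uv}\ge{1\over Kn},\qquad \sum_vS_{uv}\min(\beta_v,1)=o(1), \eqno(1.5)
$$
$$
{1\over m_u}=\lambda_*-\sum_vS_{uv}m_v+o(1),\qquad \nu_u=\sum_vm_uS_{uv}m_v\nu_v+o(1). \eqno(1.6)
$$
Relations (1.6) are the quadratic vector equation of \cite{AEK} at its right edge. If the rows of $S$ sum to $1+o(1)$, they hold with $\lambda_*=2$ and $m_u=\nu_u=1$.

Let $\theta$ be the radius (1.2) computed for the weights $\sqrt{m_um_v}\,b_{uv}$. It measures the strongest core. For example, a single star with center $u$ and $m\equiv1$ has $\theta^2=\beta_u$. Put $\g_*=(\sum_u\nu_u^3)^{1/3}/\sum_um_u\nu_u\asymp n^{-2/3}$.

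\vs
{\bf Theorem 2.} {\it Assume I, let the splitting be regular w.h.p., and fix $\epsilon>0$.

(i) If $\theta\le1-\epsilon$ w.h.p., then II and III hold with a larger constant, so that Theorem 1 applies. Moreover, $\rho=\lambda_*+o(1)$ and $\g=(1+o(1))\g_*$ w.h.p.

(ii) There is $c>0$ such that for large $n$ we have $\P\{\lambda_1\ge\lambda_*+c\mid w\}\ge c$ whenever the splitting is regular and $\theta\ge1+\epsilon$.}

\vs
For independent elements we can decide when the centering may be taken non-random. Their laws may depend on $u$, $v$ and $n$.

\vs
{\bf Theorem 3.} {\it Let $X_{uv}$, $u\le v$, be independent and symmetric, with $1/K\le n\E X_{uv}^2\le K$. Assume that the matrix of variances satisfies (1.6) in place of $S$, with $\lambda_*,m_u,\nu_u\in[1/K,K]$, and that for some $\delta\in(0,1/2)$,
$$
n\max_{u,v}\E\big(X_{uv}^2;\ |X_{uv}|>n^{-\delta}\big)\to0. \eqno(1.7)
$$
Then I holds, and the splitting at the level $n^{-\delta}$ is regular w.h.p., with a larger constant.

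Suppose also that $\P\{|\theta-1|<\epsilon\}\to0$ for some $\epsilon>0$. Then $(\lambda_1-c_n)/\g_*$ converges to the Tracy--Widom law for some non-random $c_n=\lambda_*+o(1)$ if and only if}
$$
\P\{\theta>1\}\to0\qquad\hbox{\it and}\qquad\sum_{u\le v}{\rm Var}\,\min(X_{uv}^2,K^2)=o(n^{2/3}). \eqno(1.8)
$$

For a signed Erd\H os--R\'enyi graph of polynomial degree $d$, (1.8) becomes the condition $d\gg n^{1/3}$ known from \cite{HLY}. The following two ensembles have dependent elements.

\vs
{\bf Corollary.} {\it The conclusions of Theorem 1 hold, with $\rho=2+o(1)$ and $\g=(1+o(1))n^{-2/3}$ w.h.p., in each of the following cases.

(a) The $a_{uv}$, $u\le v$, are i.i.d.\ with a fixed symmetric law of variance one. The matrix $\sqrt n\,X$ is obtained by shrinking the elements with $|a_{uv}|>n^{1/6}$ until their squares sum to at most $n/5$ in each row. Any shrinking rule that depends only on the absolute values is allowed.

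(b) The vector $(X_{uv})_{u\le v}$ has a log-concave law that is invariant under sign changes of the coordinates, and $\E X_{uv}^2=1/n$. In this case $\rho$ can be replaced by a non-random centering.}

\vs
We close this section with the origin of the tools. The reduction of non-backtracking walks to trivalent diagrams is due to Feldheim and Sodin \cite{FS,Sod}, and the limiting weights of the diagrams are of the Kontsevich type found by Okounkov \cite{Ok}. Green functions of the covering tree serve as weights of non-backtracking walks in \cite{A}. Their behavior at $\rho$ is studied for a fixed graph in \cite{NW}. Conditioning on the absolute values was used for non-Hermitian matrices in \cite{BCCT}, and the exclusion of rare subgraphs goes back to \cite{F}. The new steps are the estimates of Lemma 2, which are uniform in the graph, and the count of walks over an arbitrary core in Lemma 3.

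\section{Proof of Theorem 1}

The proof has three stages. We first absorb the there-and-back trips into new weights on reduced walks. Next we show that long reduced walks forget everything about $w$ except $\rho$ and $\g$. Finally, we show that only trivalent diagrams made of long walks contribute to the moments. Their limit is then the same for all admissible $w$, and the case $w_{uv}=n^{-1/2}$ identifies it. The constants $C,c>0$ do not depend on $n$.

\subsection{Trees and weights}

The reduced walks from a fixed vertex form an $n$-regular tree, whose edges inherit the weights $w$. Let $T$ be its weighted adjacency operator. The numbers $W_k(p)$ are the elements of $T^k$, and $\|T\|=\rho$.

For an ordered pair $e=(u,v)$ we put $\bar e=(v,u)$. We write $f\to e$ if $f=(x,u)$ with $x\ne v$. Let $g_e(z)$ be the Green function at $u$ of the tree with the edge $e$ removed, and let $y_e(z)=w_e\sqrt{g_e(z)g_{\bar e}(z)}$. The Schur complement formula gives
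$$
{1\over g_e(z)}=z-\sum_{f\to e}w_f^2g_f(z),\qquad
{1\over G_u(z)}=z-\sum_vw_{uv}^2g_{vu}(z)={1-y_e(z)^2\over g_e(z)}. \eqno(2.1)
$$
Hence $w_{uv}g_{vu}=y_{uv}\sqrt{G_v/G_u}$. The element of $(z-T)^{-1}$ along a reduced walk equals $G_{u_0}\prod_iw_{u_{i-1}u_i}g_{u_iu_{i-1}}$. Thus, for closed reduced walks $p$ with root $u=u_0$,
$$
\sum_kW_k(p)z^{-k-1}=G_u(z)\,y(p;z),\qquad \T X^k=\sum_p\vep(p)W_k(p). \eqno(2.2)
$$
Here $y(p;z)$ and $\vep(p)$ are products along $p$.

In the rest of this section, a function written without argument is taken at $z=\rho$. We put $q_e=y_e^2$. Condition III gives $1/K\le1/\rho\le g_e\le G_u\le K$, and so
$$
K^{-2}w_e^2\le q_e\le K^2w_e^2,\qquad 1-q_e\ge K^{-2},\qquad\sum_vw_{uv}^2\le\rho^2\le K^2. \eqno(2.3)
$$
We shall often use that $C^t=n^{o(1)}$.

\subsection{Typical absolute values}

For a multigraph $H$ with $|H|$ edges, let $D(H)$ be the product of the factorials of its degrees, a loop being counted twice. Let $\chi(H)$ be the sum of $(\#\hbox{edges}-\#\hbox{vertices})_+$ over its components. For a set of pairs $H$, put $w(H)=\prod_{e\in H}w_e$.

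\vs
{\bf Lemma 1.} {\it One can increase $t=o(\ln n)$ so that w.h.p., for all reduced walks $p$, vertices $u,v$ and sets of pairs $H$,}
$$
w(p)^2\le n^{-|p|/t}\quad\hbox{\it if}\quad|p|\ge t, \eqno(2.4)
$$
$$
\sum_{p:\,u\to v,\ |p|=t}w(p)^2\le n^{-1+o(1)}, \eqno(2.5)
$$
$$
w(H)^2D(H)\le C^{|H|}n^{-\chi(H)/5}\quad\hbox{\it if}\quad|H|\le n^{3/4}. \eqno(2.6)
$$

{\it Proof.} We work on the event (2.3). Put $\kappa=K^2\kappa_n$. By I, the mean of $\sum w(p)^4$ over the self-avoiding walks of $j$ steps is at most $n\kappa^j$. Call a reduced walk a lasso if its last step is its first return to a visited vertex. A lasso of $j$ steps has $j$ vertices and $j$ distinct edges, so for lassos this mean is at most $j\kappa^j$.

By Markov's inequality, w.h.p.\ all lassos satisfy $w(p)^4\le\kappa^{|p|/2}$, and all self-avoiding walks satisfy $w(p)^4\le n\kappa^{|p|/2}$. A reduced walk is a sequence of lassos followed by a self-avoiding walk, so it satisfies the second bound. Taking $t\ge8\ln n/\ln(1/\kappa)$, we get (2.4).

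To prove (2.5), raise the sum to a fixed power $N$. Let $H$ be the union of the $N$ walks. Let $j$ be the number of its edges minus the number of its vertices other than $u,v$. The graph $H$ consists of a forest rooted at $u,v$ and of $j$ further edges. By I, the mean of $\sum_Hw(H)^2$ for given $j$ is at most $C^{Nt}(Nt+2)^{2j}n^{-j}$. Only $u$ and $v$ can be leaves, so the degrees are at most $2j+2$. Hence $H$ carries at most $(2j+2)^{Nt}$ tuples of walks.

Add the walks one at a time. A reduced walk that brings a new edge increases $j$. Therefore at least $N-j$ walks consist of repeated edges, and each of these gives a factor at most $1/n$ by (2.4). The other repeated steps give at most $K^{2Nt}$. On the event (2.3), (2.4), the $N$-th moment is thus bounded by
$$
\sum_jn^{-j-(N-j)_++o(1)(j+1)}=n^{-N+o(1)}.
$$
Since $N$ is arbitrary, (2.5) follows.

It suffices to prove (2.6) for connected $H$, say with $k$ edges and $V$ vertices. If $k\le V$, orient $H$ with out-degrees at most one. A vertex of in-degree $i$ contributes at most $(i+1)!\,(K^2/i)^i\le(2K^2)^i$, by (2.3).

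If $k>V$, counting degree sequences and pairings of half-edges gives
$$
\E\sum_Hw(H)^2D(H)\le\binom nV C^k(2k-1)!!\,(K/n)^k\le C_1^k(k/n)^{k-V}.
$$
We apply Markov's inequality at the level $(2C_1)^kn^{-(k-V)/5}$ and sum over $V<k\le n^{3/4}$. The total probability of failure is $O(n^{-1/20})$. $\Box$

\vs
We call $w$ {\it typical} if it satisfies the inequalities of II, III and Lemma 1.

\subsection{Long reduced walks}

Let $w$ be typical, and put $(Qx)_e=\sum_{f\to e}q_fx_f$. We claim that $Q$ has spectral radius one. The first equation of (2.1) is a fixed point equation for $g$, with the Jacobian $A(e,f)=g_e^2w_f^2{\bf 1}_{f\to e}$. The diagonal matrix $(G_u/g_e^2)$ conjugates $A$ to $Q$.

For $z>\rho$, the positive vector $-g'(z)$ satisfies $-g'=g^2+A(-g')$. So the radius of $A(z)$ is less than one, and that of $A(\rho)$ is at most one. If it were smaller, the implicit function theorem would continue all $g_e$ and $G_u$ analytically through $\rho$. This contradicts Pringsheim's theorem.

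Let $\psi=Q\psi$ be a non-zero, non-negative eigenvector. By II, (2.3) and (2.5),
$$
Q^{t+1}(e,f)\le n^{-1+o(1)}q_f,\qquad\sum_{j=1}^{t+1}Q^j(e,f)\ge n^{-1-o(1)}q_f. \eqno(2.7)
$$
Thus $\psi_e=n^{-1+o(1)}\sum_fq_f\psi_f$ for all $e$, and $\sum_fq_f=n^{1+o(1)}$. Put $\phi_e=q_e\psi_e$ and $\Phi_u=\sum_v\phi_{vu}$. Then
$$
\psi_{uv}=\Phi_u-\phi_{vu},\qquad\sum_{e:\,f\to e}\phi_{\bar e}=\psi_{\bar f}. \eqno(2.8)
$$
Expanding the square in $\sum_e\phi_{\bar e}\psi_e^2$ gives the first equality in
$$
\sum_u\ \sum_{a,b,c\ {\rm distinct}}\phi_{au}\phi_{bu}\phi_{cu}=\sum_eq_e(1-q_e)\psi_e^2\psi_{\bar e}=1. \eqno(2.9)
$$
The second equality is our normalization of $\psi$. With it, all $\psi_e$ and $\Phi_u$ equal $n^{-1/3+o(1)}$. For the moment we define $\g$ by
$$
\g\sum_uG_u\Phi_u=1, \eqno(2.10)
$$
so that $\g=n^{-2/3+o(1)}$. Put $z_\xi=\rho+\g\xi^2$. A walk is {\it long} if it has at least $t+2$ steps, and {\it short} otherwise.

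\vs
{\bf Lemma 2.} {\it Definitions (1.3) and (2.10) agree. Uniformly in $0<\xi\le n^{0.3}$,
$$
G_u-G_u(z_\xi)=(1+o(1))\,\xi\,G_u\Phi_u. \eqno(2.11)
$$
Uniformly in $1\le\xi,\xi'\le n^{0.3}$, the sum over the long reduced walks with first step $f$ and last step $e$ satisfies}
$$
\sum_py(p;z_\xi)\,y(p;z_{\xi'})=(1+o(1))\,{\phi_{\bar f}\,\phi_e\over\xi+\xi'}. \eqno(2.12)
$$

{\it Proof.} The matrix $P(e,f)=Q(e,f)\psi_f/\psi_e$ is stochastic. By (2.8), it has the stationary law $\pi_e=q_e\psi_e\psi_{\bar e}/Z$, where $Z=n^{1/3+o(1)}$. By (2.7), $P^{t+1}(e,f)\le n^{o(1)}\pi_f$, and the average of $P,\dots,P^{t+1}$ is at least $n^{-o(1)}\pi_f$. This average therefore contracts $\osc h=\max h-\min h$ by the factor $1-n^{-o(1)}$. Hence for every $h$,
$$
\osc h\le n^{o(1)}\|h-Ph\|_\infty. \eqno(2.13)
$$

For $e=(u,v)$ put $x_e=G_u(1/g_e(z_\xi)-1/g_e)\ge0$. Then $g_e/g_e(z_\xi)=1+(1-q_e)x_e$, and (2.1) takes the form
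$$
x_e=\g\xi^2G_u+\sum_{f\to e}{q_fx_f\over1+(1-q_f)x_f}. \eqno(2.14)
$$
Write $x_e=\psi_eh_e$. Multiplying (2.14) by $\phi_{\bar e}$, summing over $e$ and using (2.8) and (2.10), we get
$$
\xi^2=\sum_eq_e(1-q_e)\psi_e^2\psi_{\bar e}\ {h_e^2\over1+(1-q_e)x_e}.
$$
Also, (2.13) and (2.14) give $\osc h\le n^{-1/3+o(1)}(\xi^2+\|h\|_\infty^2)$.

As long as $\|h\|_\infty\le2n^{0.3}$, these two relations and (2.9) force $h_e=(1+o(1))\xi$. Since $h$ is continuous in $\xi$ and vanishes at zero, this holds for all $\xi\le n^{0.3}$. For fixed $n$, the same relations show that $x_e/\xi\to\psi_e$ as $\xi\to0$.

By (2.1), $G_u/G_u(z_\xi)-1$ equals the right-hand side of (2.14), with the sum taken over all $f$ that end at $u$. This gives (2.11), with an error that vanishes as $\xi\to0$. Summing over $u$, we obtain (1.3).

Now let $\zeta_e$ be the ratio of $\big(g_e(z_\xi)g_{\bar e}(z_\xi)g_e(z_{\xi'})g_{\bar e}(z_{\xi'})\big)^{1/2}$ to $g_eg_{\bar e}$. Then $y_e(z_\xi)y_e(z_{\xi'})=q_e\zeta_e$ and
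$$
1-\zeta_e=(1+o(1))\,\tfrac12(1-q_e)(\psi_e+\psi_{\bar e})(\xi+\xi')\le n^{-1/31}.
$$
By (2.9), $\pi(1-\zeta)=(1+o(1))(\xi+\xi')/Z$.

We may assume that $q_f>0$. Let $P_\zeta=P\,{\rm diag}(\zeta)$ and $R_e=\pi_f^{-1}\sum_{j>t}P_\zeta^j(e,f)$. Then $R=R^0+P(\zeta R)$, where the first term $R^0$ of the series satisfies $0\le R^0\le n^{o(1)}$ and $\pi(R^0)=1-o(1)$. It follows that $\pi((1-\zeta)R)=1-o(1)$. So a weighted average of $R$ equals $(1+o(1))Z/(\xi+\xi')\ge n^{1/31}$. By (2.13),
$$
\osc R\le n^{o(1)}\big(1+n^{-1/31}\|R\|_\infty\big)=o(\|R\|_\infty).
$$
Thus $R_e=(1+o(1))Z/(\xi+\xi')$ for all $e$. The sum in (2.12) equals $q_e\zeta_e\psi_e\pi_fR_e/\psi_f$, and the lemma follows. $\Box$

\subsection{Frames and cores}

Fix $r\ge1$. A {\it system} is an $r$-tuple of non-empty closed reduced walks that together pass each edge an even number of times. Its {\it frame} $H$ is the set of the edges passed, together with the $r$ roots.

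The {\it nodes} are the roots and the vertices of degree at least three. They cut $H$ into paths, which we call {\it links}. The nodes and links form a multigraph $\Gamma$ with $V$ vertices and $L$ edges. Let $L_0$ be the number of short links. The system is a tuple of non-backtracking walks on $\Gamma$. It passes a link $\ell$ exactly $2m_\ell$ times, and we put $|m|=\sum_\ell m_\ell$. A loop $(u,u)$ is a short link, and we give all its passages the same orientation.

For a node $v$ of degree $d_v$ that carries $r_v$ roots, put $j_v=d_v+2r_v-3\ge0$. Then
$$
J:=\sum_vj_v=2L+2r-3V. \eqno(2.15)
$$
A node is {\it plain} if $j_v=0$ and all its links are long. The sum of $d_v+2r_v$ over the other nodes is at most $4J+6L_0$. A system is {\it simple} if $J=L_0=0$ and $m\equiv1$.

The links with $m_\ell\ge2$ form the core. Let ${\cal N}(m)$ be the number of systems with a given frame and given multiplicities.

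\vs
{\bf Lemma 3.} {\it If $w$ is typical and $|H|\le n^{0.7}$, then
$$
\sum_m4^{|m|}{\cal N}(m)\prod_\ell q(\ell)^{m_\ell-1}\le C^LL^{L/25}D(\Gamma)\,n^{o(1)(J+L_0)}. \eqno(2.16)
$$
If the term $m\equiv1$ is omitted, the bound holds with an extra factor $o(1)$.}

\vs
{\it Proof.} Let $\Gamma_i$ consist of the links with $m_\ell\ge i$, and let $H_i$ be the corresponding part of $H$. Then $\chi(\Gamma_i)=\chi(H_i)$ and $D(\Gamma_i)\le D(H_i)$. We bound ${\cal N}(m)$ in two ways.

First, order the half-edges $h$ at each node by decreasing multiplicity $m_h$. Give the $k$-th one the weight $\sigma_h=ck^{-1.01}$, where $c$ is such that $\sum_{k\ge1}ck^{-1.01}=1$. Fix the lengths of the $r$ walks on $\Gamma$, which can be done in at most $4^{|m|}$ ways.

The products of $\sigma_h$ over the exits of a system sum to at most one. By time reversal, so do the products over the entrances. The geometric mean of the two products is $\prod_h\sigma_h^{m_h}$. At each node, the ranks of the half-edges with $m_h\ge i$ multiply to the factorial of its degree in $\Gamma_i$. The Cauchy--Schwarz inequality therefore gives
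$$
{\cal N}(m)\le C^{|m|}\prod_{i\ge1}D(\Gamma_i)^{1.01}. \eqno(2.17)
$$

Second, the sets of links with at most one cycle in each component are the independent sets of the bicircular matroid, whose nullity function is $\chi$. Choose a basis $F$ greedily, in the order of decreasing $m_\ell$. Then $\sum_{\ell\notin F}m_\ell=\sum_i\chi(\Gamma_i)$.

Inside $F$ there are at most two non-backtracking walks of given length with given ends, because such a walk can only choose the direction in which it winds around the cycle. So a system is determined, up to $C^{|m|}$ choices, by the sequence of its steps outside $F$. Hence
$$
{\cal N}(m)\le C^{|m|}\prod_{i\ge1}(2L)^{2\chi(\Gamma_i)}. \eqno(2.18)
$$

Taking (2.17) to the power $0.98$ and (2.18) to the power $0.02$, we obtain
$$
{\cal N}(m)\le C^{|m|}\prod_{i\ge1}D(\Gamma_i)^{0.99}(2L)^{\chi(\Gamma_i)/25}.
$$
The factor with $i=1$ is at most $D(\Gamma)(2L)^{L/25}$. By (2.6), a factor with $i\ge2$, multiplied by $w(H_i)^2$, is at most $C^{|H_i|}w(H_i)^{0.02}$. Let $\Lambda=2\sum_{i\ge2}|H_i|$. The general term of (2.16) is then bounded by
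$$
C^LL^{L/25}D(\Gamma)\cdot C^\Lambda\Big(\prod_\ell w(\ell)^{2m_\ell-2}\Big)^{0.01}. \eqno(2.19)
$$

Take any system with multiplicities $m$ and delete the first two passages of each link. What remains is a family of reduced walks with $\Lambda$ steps in all. The product of their weights is the last product in (2.19).

Put $\omega=\exp\sqrt{t^{-1}\ln n}$, so that $\omega\to\infty$ and $\omega^t=n^{o(1)}$. By (2.4), a remaining walk of $k\ge t$ steps has weight at most $\omega^{-k}$. One of $k<t$ steps has weight at most $K^t\le n^{o(1)}\omega^{-k}$. A walk of the second kind starts at a non-plain node, either just after a deleted passage or at a root. So there are at most $C(J+L_0)$ of them.

The second factor of (2.19) is therefore at most $n^{o(1)(J+L_0)}(C\omega^{-0.01})^{|m|-L}$. Summing over $m$ proves both statements. $\Box$

\subsection{Estimate from above for the sum over systems}

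Fix $\tau_0>0$. Define the mass of a system $(p_1,\dots,p_r)$ as
$$
4^{|m|}\prod_{a=1}^r\ \g\sum_{k\le\tau_0\rho/\g}W_k(p_a)\rho^{-k-1}.
$$

{\bf Lemma 4.} {\it The total mass of the non-simple systems tends to zero in probability. For typical $w$, the simple systems with $L$ links have total mass at most $C^LL^{-2L/75}$.}

\vs
{\it Proof.} Let $w$ be typical. A system of positive mass has $|H|\le n^{0.7}$. Choose $\xi=L^{2/5}\le n^{0.28}$. Then $(z_\xi/\rho)^{k+1}\le C^L$ for the relevant $k$. By (2.2) and Lemma 3, the systems with frame $H$ have total mass at most
$$
C^LL^{L/25}\,n^{o(1)(J+L_0)}\,D(\Gamma)\cdot\g^r\prod_\ell y(\ell;z_\xi)^2. \eqno(2.20)
$$

Number the nodes, and number the half-edges at each node. The frame is then described by a scheme and by a placement of this scheme in $\{1,\dots,n\}$. The scheme lists the degrees, the nodes that carry the roots, the pairing of the half-edges, and which links are short. There are at most $C^LL^L$ schemes, and each frame has at least $2^{-L}V!\,D(\Gamma)$ descriptions. So the sum over schemes replaces $D(\Gamma)$ in (2.20) by at most
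$$
C^LL^L/V!\le C_1^LL^{L-V}\le C_1^LL^{(L+J)/3},
$$
where we used (2.15).

We now sum $\g^r\prod_\ell y(\ell;z_\xi)^2$ over the placements of one scheme. By (2.12), a long link gives at most $\xi^{-1}$ times a factor $\phi$ at each end. At a plain node, the sum over its position and its adjacent edges is bounded, by (2.9) and (2.10). At any other node, each long half-edge gives $n^{-1/3+o(1)}$ and each root gives $n^{-2/3+o(1)}$.

It remains to sum over the positions of the $V'$ non-plain nodes and over the short links. These links have distinct edges, and $y(\ell;z_\xi)^2\le n^{o(1)}w(\ell)^2$. By I, this sum has mean at most $n^{V'}n^{-(1-o(1))L_0}$. Altogether, the mean over typical $w$ of the sum over placements is at most
$$
C^L\,\xi^{-(L-L_0)}\,n^{-(J+L_0)(1/3-o(1))}.
$$
When $L_0=0$, this bound holds without averaging.

We have $\frac1{25}+\frac13-\frac25=-\frac2{75}$ and $L^{1/3}\le\xi\le n^{0.28}$. So the systems with given $L,J,L_0$ contribute at most
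$$
C^LL^{-2L/75}\,n^{-(J+L_0)/20}.
$$
The sum of these bounds over $L$ and over $J+L_0\ge1$ tends to zero. The non-simple systems with $J=L_0=0$ carry the extra factor $o(1)$ of Lemma 3. $\Box$

\subsection{Limits of the moments and of the eigenvalues}

By a diagonal argument, it suffices to consider a non-random sequence of typical $w$ along which the non-simple mass tends to zero for all $r$ and $\tau_0$. Put $\eta=\g/\rho$ and $Y_k=\T(X/\rho)^k$. We claim that the non-negative measures
$$
\mu_{n,r}=\eta^r\sum_{k_1,\dots,k_r}\E_\vep(Y_{k_1}\cdots Y_{k_r})\ \delta_{(\eta k_1,\dots,\eta k_r)} \eqno(2.21)
$$
converge vaguely on $(0,\infty)^r$ to limits $\mu_r$ that do not depend on the sequence.

By (2.2), $\mu_{n,r}$ is a finite sum of products of measures given by empty walks and by systems. The Laplace transform with parameter $\xi^2$ corresponds in (2.2) to $z=\rho e^{\eta\xi^2}=\rho+(1+o(1))\g\xi^2$.

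For the measure $\mu^0_n$ of the empty walks, (2.10), (2.11) and $n\g^2\to0$ give $\int(1-e^{-\xi^2\tau})\,d\mu_n^0\to\xi$. So the Laplace transforms of $(1-e^{-\tau})\mu^0_n$ converge, and $\mu_n^0$ has a universal limit on $(0,\infty)$.

A {\it diagram} is a multigraph with $r$ leaves and all other degrees equal to three, together with $r$ closed non-backtracking walks, one from each leaf, that jointly pass each edge twice. There are finitely many diagrams with $L$ edges, up to isomorphism. An {\it immersion} maps the vertices of a diagram to $\{1,\dots,n\}$ and its edges to long reduced walks, so that the three steps out of each trivalent vertex are distinct. Its image is a system. The simple systems correspond one-to-one to the injective immersions.

By (2.9)--(2.12), the measure given by all immersions of one diagram has the Laplace transform
$$
(1+o(1))\prod_{\rm edges}{1\over\xi_a+\xi_b},\qquad\xi_1,\dots,\xi_r>1,
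$$
where $a$ and $b$ are the indices of the walks that pass the edge. Hence this measure has a universal vague limit.

The image of a non-injective immersion is not simple. Indeed, it has an edge passed at least four times, a vertex of degree at least four, or a root of degree at least two. An immersion is determined by its image and by the instants at which the walks visit the vertices of the diagram. These instants are visits to nodes, so a system has at most $4^{|m|}$ preimages.

By Lemma 4, the non-injective immersions and the non-simple systems are negligible on bounded sets, and the sum over the diagrams converges uniformly there. This proves the claim.

\vs
For even $k'\le k\le k''$ we have $0\le Y_k\le Y_{k'}+Y_{k''}$. Averaging over $k'$ and $k''$ and using the claim, we get
$$
\E_\vep Y_k^r\le C(r,a,b)\quad\hbox{for even $k$ with }0<a\le\eta k\le b. \eqno(2.22)
$$
So the point processes formed by $x_i=(\lambda_i-\rho)/\g$ are tight, and no point escapes to $+\infty$.

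Let $\varphi$ be smooth with compact support in $(0,\infty)$, and let $\hat\varphi(x)=\int\varphi(\tau)e^{\tau x}d\tau$. Choose even $k',k''$ such that $\eta k'$ and $\eta k''$ converge to positive numbers strictly below and strictly above this support. For real $\lambda=\rho+\g x$ and fixed $R$,
$$
\Big|\eta\sum_k\varphi(\eta k)(\lambda/\rho)^k-\hat\varphi(x){\bf 1}_{|x|\le R}\Big|
\le\big(Ce^{-cR}+o(1)\big)\big((\lambda/\rho)^{k'}+(\lambda/\rho)^{k''}\big).
$$
Indeed, within $R\g$ of $\rho$ the sum is a Riemann sum, and within $R\g$ of $-\rho$ it alternates. Elsewhere the bound holds term by term.

Together with (2.22), this shows that every subsequential limit $\{x_i\}$ satisfies
$$
\E\prod_{a=1}^r\sum_i\hat\varphi_a(x_i)=\int\varphi_1\otimes\dots\otimes\varphi_r\,d\mu_r.
$$
Thus the Laplace transforms of its moment measures, and so its correlation measures, are universal.

The matrix $w_{uv}=n^{-1/2}$ satisfies I--III, with $\rho=2\sqrt{1-1/n}$ and $\g\sim n^{-2/3}$. For this matrix the limit is $\{\alpha_i\}$, by \cite{Sos}. The process $\{\alpha_i\}$ is Pfaffian with a locally bounded kernel. Its $r$-point functions are therefore locally at most $C^rr^{r/2}$, and they determine it. Hence every subsequential limit is $\{\alpha_i\}$.

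Finally, (2.22) gives the uniform integrability and the bounds on distant points needed for (1.4). The factor $2$ appears because $X$ and $-X$ have the same conditional law. Theorem 1 is proved.

\section{Proofs of Theorems 2 and 3}

\subsection{Subcritical cores}

Let the splitting be regular and $\theta\le1-\epsilon$. Then $\beta_u\le K^2$. By (1.6), the row sums of $S$ lie between two positive constants.

We first check II. Let $f$ end at $u$ and let $e$ start at $v\ne u$. Delete these two edges from $S$ and call the result $\tilde S$. The rows of $S^t-\tilde S^t$ sum to $o(1)$. So all but $o(n)$ elements in each row of $\tilde S^t$ exceed $1/(2Kn)$, and $(\tilde S^{2t})_{uv}\ge c/n$. The $2t$-step walks that reduce to a given $p$ have total $\tilde S$-weight at most $C\tilde S(p)$. This gives II for $u\ne v$. For $u=v$, we first make one step out of $u$ and then use the previous case.

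We turn to III. Let $B$ be the operator on the tree with the weights $\sqrt{m_um_v}\,b_{uv}$, so that $\|B\|=\theta$. For $z>\rho$ define $a_u=a_u(z)$ by
$$
1-a_u=m_u\Big(z-\sum_vS_{uv}g_{vu}(z)\Big).
$$
Eliminating the branches attached to a component of $B$ by small edges, we obtain
$$
1-a-B>0,\qquad G_u(z)=m_u(1-a-B)^{-1}(u,u). \eqno(3.1)
$$

We claim that $\rho<z_0$ and $a\le0$ on $[z_0,\infty)$ for some $z_0=\lambda_*+o(1)$. Cut the tree after finitely many generations of small edges, and eliminate the components of $B$ starting from the farthest ones. If $a\le0$ on a component, its Schur complement is positive. Its Green function at $v$ is then at most $m_v(1-B)^{-1}(v,v)\le m_v+C\beta_v$. By (1.5) and (1.6), this gives $a_u\le m_u(\lambda_*-z)+o(1)\le0$ on the preceding component. The claim follows by induction and by removing the cut.

Now let $\rho<z\le\lambda_*+1$, and suppose that $\max a\le\epsilon/2$. Then (3.1) gives $G_u(z)\le C$. By (2.1), on a small edge we have $g_{vu}(z)=m_v/(1-a_v)+O(\beta_v)+o(1)$. Put $F_{uv}=m_uS_{uv}m_v$. We get
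$$
a_u=m_u(\lambda_*-z)+\sum_vF_{uv}{a_v\over1-a_v}+o(1). \eqno(3.2)
$$
Multiplying by $\nu_u$ and summing over $u$ gives
$$
\sum_u{\nu_ua_u^2\over1-a_u}=(z-\lambda_*)\sum_um_u\nu_u+o(n).
$$
Hence $z\ge\lambda_*-o(1)$ and $n^{-1}\sum_u|a_u|\le C|z-\lambda_*|^{1/2}+o(1)$.

The stochastic matrix $\Pi$ with rows proportional to $F_{uv}\nu_v$ satisfies $(\Pi^t)_{uv}\ge c/n$. Therefore, for $d\ge0$,
$$
h\le\Pi h+d\quad\hbox{implies}\quad\max h\le n^{-1}\sum_uh_u+Cd. \eqno(3.3)
$$
Apply this to $h=\mp a/\nu$, using (3.2) and $a\le a/(1-a)\le a+2a^2$. We obtain
$$
\min a\ge-C|z-\lambda_*|^{1/2}-o(1),\qquad\max a\le C|z-\lambda_*|^{1/2}+C\|a\|_\infty^2+o(1). \eqno(3.4)
$$
Let $z$ decrease from $z_0$ to $\rho$. By continuity and (3.4), $\|a\|_\infty$ stays $o(1)$. This proves III and $\rho=\lambda_*+o(1)$.

It remains to compute $\g$ for typical $w$. All functions are now taken at $\rho$. Let $\dot a_u$ be the limit of $(a_u(\rho)-a_u(z_\xi))/\xi$ as $\xi\to0$, and let $R=(1-a-B)^{-1}$. The proof of Lemma 2 and (3.1) give
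$$
\dot a_u=m_u\sum_vS_{uv}\,g_{vu}^2\psi_{vu}/G_v,\qquad G_u\Phi_u=m_u(R\,\dot a\,R)(u,u).
$$
Since $\|R\delta_u-\delta_u\|\le C\sqrt{\beta_u}+o(1)$, we have $\Phi_u=\dot a_u+(O(\sqrt{\beta_u})+o(1))\|\dot a\|_\infty$. By (2.8) and (1.5), it follows that $\dot a=F\dot a+o(\|\dot a\|_\infty)$. Then (3.3) gives $\dot a_u=(1+o(1))\varkappa\,\nu_u$, with $\varkappa$ independent of $u$.

By (1.5), all but $o(n)$ vertices have $\beta_u=o(1)$. For them, $G_u\sim m_u$, $\Phi_u\sim\varkappa\nu_u$ and $\max_v\phi_{vu}=o(\varkappa)$. For the others, $\Phi_u\le C\varkappa$. So (2.9) gives $\varkappa^3\sum_u\nu_u^3\to1$, and (2.10) gives $\g\sim\g_*$. Part (i) is proved.

The small edges contribute $G_u\dot a_u/m_u$ to $\Phi_u$, and each of them contributes $o(\varkappa)$. Hence we also have
$$
cn^{-1/3}\le\psi_e\le Cn^{-1/3}\quad\hbox{for all }e. \eqno(3.5)
$$

\subsection{Supercritical cores}

Let $\theta\ge1+\epsilon$, and suppose that $z=\lambda_*+c>\rho$ for a small constant $c$. The numbers $a_u(z)$ increase with the weights. Applying (3.4) to the matrix with $b=0$, we get $\min a\ge-C\sqrt c-o(1)$. Then (3.1) gives $\theta\le1+C\sqrt c+o(1)$, a contradiction. So $\rho\ge\lambda_*+c$.

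To pass from $\rho$ to $\lambda_1$, we argue as in Haagerup's inequality \cite{H}. A walk from $x$ to $y$ in a rooted tree visits their last common ancestor $o$. So $T^k(x,y)\le\sum_jT^j(x,o)T^{k-j}(o,y)$. Fix $j$ and the distances from $o$ to $x$ and to $y$. The corresponding kernel is dominated by a direct sum of rank one blocks, each of norm at most $(W_{2j}(o)W_{2k-2j}(o))^{1/2}\le W_{2k}(o)^{1/2}$. Hence $W_{2k}(u)\ge(k+1)^{-6}\rho^{2k}$ for some $u$.

The variable $Y=(X^{2k})_{uu}\ge0$ is a polynomial of degree at most $2k$ in the signs, with mean at least $W_{2k}(u)$. Such a polynomial satisfies $\|Y\|_2\le e^{2k}\|Y\|_1$ \cite[Theorem 9.22]{OD}. By the Paley--Zygmund inequality, $\|X\|^{2k}\ge W_{2k}(u)/2$ with conditional probability at least $e^{-4k}/4$. Taking $k$ large and fixed, and using the symmetry $X\mapsto-X$, we obtain (ii). Theorem 2 is proved.

\subsection{Independent elements}

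Condition I follows from independence and (1.7). The elements of $S$ are independent and at most $n^{-2\delta}$, so Bernstein's inequality gives (1.6). Given $b$, they remain independent, with means at most $2K/n$. Since $n^{-1}\sum_v\beta_v\to0$ in probability, the same inequality gives the last relation of (1.5).

Write $S=\bar S+\Delta$ with $\bar S=\E S$. The matrix Bernstein inequality \cite{T} gives $\|\Delta\|\le Cn^{-\delta}\ln n$ w.h.p. So the elements of $\Delta^t$ are $o(1/n)$ for fixed $t>1/\delta$. By the scalar inequality, those of $\Delta\bar S$ and $\bar S\Delta$ are $o(1/n)$ as well. The absolute row sums of $\bar S$ and $\Delta$ are bounded. Expanding the power, we get $(S^t)_{uv}=(\bar S^t)_{uv}+o(1/n)\ge c/n$. Thus the splitting is regular.

By Theorem 2(ii), the first condition of (1.8) is necessary. We assume it from now on. Let $\Omega$ be the set of typical $w$ with a regular splitting and $\theta\le1-\epsilon$.

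For $w,w'\in\Omega$ and $e=(u,v)$, put $x_e=G_u(1/g'_e-1/g_e)$, where $g'$ belongs to $w'$ and is taken at $\rho'=\rho(w')$. The computation that gave (2.14) now gives
$$
x_e\le G_u(\rho'-\rho)-G_u\sum_{f\to e}(w_f'^2-w_f^2)\,g'_f+(Qx)_e.
$$
Multiplying by $\phi_{\bar e}$ and summing over $e$, we cancel $x$ and obtain
$$
\rho'-\rho\ge\sum_{u,v}\g\,G_u\,g'_{vu}\psi_{uv}\,(w_{uv}'^2-w_{uv}^2). \eqno(3.6)
$$
By (3.5), the total coefficient of each pair $u\le v$ lies in $[c/n,C/n]$. Define
$$
\tilde\rho(U)=\sup_{w\in\Omega}\Big\{\rho(w)+{1\over n}\sum_{u\le v}\big(c\,(U_{uv}-w_{uv}^2)_+-C\,(w_{uv}^2-U_{uv})_+\big)\Big\}.
$$
This function has slopes in $[c/n,C/n]$ in each variable. By (3.6), $\rho=\tilde\rho(U)$ on $\Omega$ for $U_{uv}=\min(w_{uv}^2,K^2)$.

Let $\Sigma$ be the sum in (1.8), and reveal the $U_{uv}$ one at a time. The martingale differences of $\tilde\rho(U)$ are $O(1/n)$, and their conditional variances are of exact order $n^{-2}{\rm Var}\,U_{uv}$. Using Burkholder's inequality for the fourth moment, we get
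$$
{\rm Var}\,\tilde\rho\asymp\Sigma/n^2,\qquad\E(\tilde\rho-\E\tilde\rho)^4\le C(\Sigma^2+\Sigma)/n^4.
$$
If $\Sigma=o(n^{2/3})$, then $(\rho-\E\tilde\rho)/\g_*\to0$ in probability, and Theorem 2(i) gives the Tracy--Widom law.

Conversely, let $\hat\alpha$ be the characteristic function of $\alpha_1$. Since the convergence in Theorem 1 is conditional on $w$,
$$
\E e^{i\tau(\lambda_1-c_n)/\g_*}=\hat\alpha(\tau)\,\E e^{i\tau(\rho-c_n)/\g_*}+o(1). \eqno(3.7)
$$
As $\hat\alpha$ does not vanish near zero, the Tracy--Widom limit forces $(\rho-c_n)/\g_*\to0$ in probability. If $\Sigma\ge cn^{2/3}$ along a subsequence, this contradicts the Paley--Zygmund inequality for the squared difference of two independent copies of $\tilde\rho$. Theorem 3 is proved.

\subsection{Proof of the Corollary}

(a) The matrix $(a_{uv}/\sqrt n)$ satisfies (1.7) with $\delta=1/3$. Shrinking its large elements preserves I and the regularity of the splitting. On a rooted tree, $B=O+O^*$, where $O$ maps a vertex to its children and $\|O\|^2\le\max\beta_u$. So $\theta\le2\max\sqrt{\beta_u}\le2/\sqrt5<1$, and Theorem 2 applies.

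(b) The inequality of Bobkov and Nazarov \cite{BN} states that
$$
\P\{\sqrt n\,|X_e|\ge x_e\hbox{ for all }e\}\le\exp\Big(-c\sum_ex_e\Big),\qquad x_e\ge0.
$$
It gives I, and $\max w_e=o(1)$ w.h.p. By \cite{Kl}, the vector $(\sqrt n\,X_e)$ has Poincar\'e constant $O(\ln n)$. So its 1-Lipschitz functions stay within $\ln^2n$ of their means with probability $1-O(n^{-2})$.

Apply this to the norms of the rows and to the sums $\sum_v(1-20\sqrt n\,|X_{uv}|)_+$. The latter have means at most $n/10$, because a log-concave density of variance one is at most one. W.h.p., each row of $X$ has norm $1+o(1)$ and contains at least $3n/4$ elements of absolute value above $1/(40\sqrt n)$. Thus the splitting with $b=0$ is regular with $t=2$.

By (3.6) and the Cauchy--Schwarz inequality, $\rho$ is a $Cn^{-1/2}$-Lipschitz function of $w\in\Omega$ in the Euclidean norm. Its Lipschitz extension has variance $O(n^{-2}\ln n)$, which gives the non-random centering. $\Box$

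\section{Concluding remarks}

Let us return to the ensemble of \cite{K2}, normalized to variance one. It coincides w.h.p.\ with the untruncated Wigner matrix, whose fourth moment is finite. Chebyshev's inequality gives $\max\beta_u\to0$, and hence $\theta\to0$, in probability. The theorem of \cite{LY} and (3.7) then show that $n^{2/3}(\rho-2)\to0$ in probability. By (1.4),
$$
4^{-s}\,\E_\vep\T X^{2s}\to{\cal L}(\vartheta)\quad\hbox{in probability},\qquad s=\lfloor\vartheta n^{2/3}\rfloor,
$$
although the mean of the left-hand side is unbounded \cite{K2}. So the divergence comes entirely from absolute values of vanishing probability.

\vs
Our results have three limitations. The signs must be independent and uniform, which the resolvent methods of \cite{LY,AEKS,HY} do not require. We have verified III only when the mixing length $t$ is bounded, although Theorem 1 allows any $t=o(\ln n)$. Finally, Theorems 2 and 3 leave open the critical case $\theta\to1$, and we do not claim that III is necessary.

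\vs
In the critical case, a node of degree $d\ge4$ should carry a weight close to $\sum_u\Phi_u^d$. In view of (2.9), we conjecture that for independent elements with comparable variances and $\max w_{uv}\to0$, the Airy limit holds exactly when $\max_u\Phi_u\to0$. This would be the counterpart, at the spectral edge, of the negligibility condition in the central limit theorem.

\end{document}
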